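# Noise Alone Identifies Causal Direction in Transformed Low-Rank Quantile Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Low-Rank Quantile Surface (LRQS) model of Kamimura and Pham (2026), the conditional quantile surface has finite rank after an unknown monotone transformation. Their identifiability results allow exceptional cause distributions, and require the reverse model to have a prescribed basis or a single component. We prove theorems of Darmois–Skitovich type that have none of these restrictions. For regular joint laws, explicit conditions on the noise exclude a reverse model of **every rank, basis and link, for every cause distribution**. It suffices that the quantile basis fail to be analytic at one level where the conditional quantile depends on the cause. It also suffices that the basis generate a special function whose differential Galois algebra is not two-step nilpotent. This covers skew-normal noise and Gaussian–Gumbel and Gaussian–Student bases. For fully heteroscedastic one-component models, any closed-form noise with a non-algebraic score suffices, including every nontrivial finite Gaussian mixture. The same conditions identify entire causal graphs.

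## 1 Introduction

Observational data can orient an edge only if the assumed model class fails in the opposite direction. For linear models, the Darmois–Skitovich theorem says that non-Gaussian noise forces this failure, whatever the distribution of the cause (Shimizu et al., 2006). For richer classes, the usual guarantee is generic: once the mechanism is fixed, few cause distributions allow a reverse model (Hoyer et al., 2009). Such a guarantee does not say whether a given model is identifiable. In a graph, it must also be assumed for many conditional distributions of each parent (Peters et al., 2014).

Kamimura and Pham (2026) introduced the LRQS class, defined by

$$h\big(Q_{Y\mid X=x}(u)\big)=a(x)+\sum_{k=1}^K b_k(x)q_k(u),$$

with all functions unknown and $h$ increasing. It contains the additive, post-nonlinear and location-scale models, and lets the shape of the noise vary with the cause. They prove generic identifiability when the reverse basis is prescribed or has one component. Their estimator, by contrast, learns the basis and uses two components by default. Their assumptions also exclude additive Laplace noise.

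We ask whether LRQS has a Darmois–Skitovich theorem: can the basis $q_1,\dots,q_K$ itself rule out reversal? The competing class is large, since surfaces of finite rank approximate every continuous quantile surface on compact sets. Even so, the answer is yes for many familiar noises. Our contributions are:

- We show that the basis of a reversible model is real-analytic at every level where the conditional quantile depends on the cause (Theorem 1).
- We give a differential Galois obstruction for analytic bases (Theorem 2). It applies to the Gaussian–Gumbel and Gaussian–Student bases with which Kamimura and Pham illustrate $K=2$.
- For fully heteroscedastic models with $K=1$ and closed-form noise, we show that reversal at any rank forces an algebraic score function (Theorem 3).
- We deduce identifiability of directed acyclic graphs (DAGs), and positivity of the reverse population score over bi-Lipschitz links (Section 5).

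## 2 Related work

The closest earlier result is the classification of smooth reversible post-nonlinear models by Zhang and Hyvärinen (2009). It gives conditions on the noise alone when both directions have one component and constant scale. Khemakhem et al. (2021) treat location-scale models with Gaussian noise in both directions. For general noise, Immer et al. (2023) derive a differential equation that a reverse location-scale model must satisfy. Xia et al. (2026) add conditions for bounded supports and extend these to graphs. Xi et al. (2025) obtain an analogous equation for causal velocities. Chen et al. (2026) prove generic identifiability for quantile partial effects in a prescribed span. To our knowledge, no earlier work gives a condition on the noise that excludes LRQS models of unbounded rank.

Our tools come from other areas. Lemma 1 adapts Abel's elimination method and Bol's rank bound for planar webs (Pereira and Pirio, 2015). Fazoli and Pereira (2026) study which transcendental functions occur in the additive relations of a given web; here the web is itself unknown. The use of Kähler differentials follows Ax (1971), and the use of Maurer–Cartan forms is close to Blázquez-Sanz et al. (2021). Lemma 3 is a version of the commutator argument for subdirect products (Bridson and Miller, 2009). The proof of Theorem 1 uses a classical argument on separate analyticity (see Siciak, 1969).

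## 3 The model

Let $U$ be uniform on $(0,1)$ and independent of $X$, and let

$$Y=g\big(z(X,U)\big),\qquad z(x,u)=a(x)+\sum_{k=1}^K b_k(x)q_k(u).\tag{1}$$

Here $g$ and each $z(x,\cdot)$ are continuous and strictly increasing. Write $Q^\leftarrow(y,v)$ for the $v$-quantile of $X$ given $Y=y$.

**Definition 1 (Reversibility).** The law of $(X,Y)$ is *reversible* if

$$\tilde h\big(Q^\leftarrow(y,v)\big)=\tilde a(y)+\sum_{l=1}^L\tilde b_l(y)\tilde q_l(v)$$

for some finite $L$, some continuous strictly increasing $\tilde h$, and arbitrary functions $\tilde a,\tilde b_l,\tilde q_l$.

Replacing $Y$ by $g^{-1}(Y)$ does not affect reversibility. We therefore take $g$ to be the identity, so that $z$ is the forward quantile surface. Throughout, "smooth" means $C^\infty$.

**Assumption 1 (Regular law).** $X$ and $Y$ have positive continuous densities on open intervals $I_X$ and $I_Y$. The surfaces $z$ and $Q^\leftarrow$ are $C^1$, are smooth on dense open sets, and satisfy $z_u>0$ and $Q^\leftarrow_v>0$. The forward and reverse quantile curves sweep out the same open subset of the plane.

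On this set, the conditional distribution functions $u(x,y)=F_{Y\mid X=x}(y)$ and $v(x,y)=F_{X\mid Y=y}(x)$ are $C^1$. Bayes' rule reads $p_Xu_y=p_Yv_x$.

The next assumption prevents a basis function from being inactive on a range of cause values. It is automatic when $K=1$.

**Assumption 2 (Active components).** The functions $b_1,\dots,b_K$ are linearly independent on every interval.

## 4 Identifiability

Assumptions 1 and 2 are in force throughout this section. Nothing else is assumed about the distribution of $X$.

**Main message.** None of the following models is reversible.

| Noise or basis | Further condition | Theorem |
|---|---|---|
| Laplace, asymmetric Laplace, split normal, Huber | the quantile curve at a knot is nonconstant | 1 |
| Skew-normal, exponentially modified Gaussian, normal inverse Gaussian | $X,Y$ dependent | 2 |
| Gaussian quantile together with a Gumbel, logistic or Student quantile (rational degrees of freedom) | none | 2 |
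| Nontrivial finite Gaussian mixture, logistic, Gumbel, log-normal | $1,a,b$ linearly independent on every interval | 3 |

### 4.1 Reduction to four families of curves

The proofs study the level curves of $x,y,u,v$ where these cross one another.

**Definition 2 (Patch).** A *patch* is an open set $O\subset\mathbb R^2$ with $C^1$ functions $u,v$, smooth on a dense open subset, such that $u_y,v_x>0$ and

$$y=z(x,u),\qquad x=\tilde z(y,v),\qquad p:=A(x)u_y=B(y)v_x.\tag{2}$$

Here $A,B$ are positive and continuous. The functions $z,\tilde z$ are continuous on rectangles and have the form (1), with $K$ and $L$ components. Let $O^*\subset O$ be the set where the gradients of $x,y,u,v$ are pairwise independent.

**Proposition 1.** Suppose that the law is reversible and $z(\cdot,u_0)$ is nonconstant. After a local increasing change of the coordinate $x$, there is a patch with the given $z$ that contains an arc $\Gamma$ of the curve $u=u_0$. This arc lies in the closure of $O^*$, and each of $x,y,v$ is a coordinate on it.

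The main step is a quantile version of Galton's regression effect: a forward quantile curve is never a reverse quantile curve. This is the only global argument in Theorems 1–3.

**Proposition 2.** Near each point of a dense open subset of $O^*$, the function $p$ is real-analytic. There, $p$ and its partial derivatives generate a field of transcendence degree at most $\binom{3K+3L+4}{2}$.

The proofs are in Appendices A.1 and A.2.

### 4.2 General $K$, non-analytic basis

**Theorem 1 (One singular level suffices).** Suppose that some $q_k$ is not real-analytic at $u_0$, and that $z(\cdot,u_0)$ is nonconstant. Then the law is not reversible.

*Proof sketch.* By Proposition 2, $p$ is analytic at points arbitrarily near $\Gamma$. Finite reverse rank gives a uniform radius of convergence in $x$ at these points. Analyticity then propagates along a horizontal line and across $\Gamma$. See Appendix A.3. ∎

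**Remark 1.** The condition on $z(\cdot,u_0)$ is needed. Let $X$ be standard exponential and $Y=X^{-1/3}\varepsilon$, where $\varepsilon$ has density proportional to $\exp(-|e|^3)$. The basis is singular at the median. Yet $X(1+|Y|^3)$ is independent of $Y$, so the law is reversible.

### 4.3 General $K$, analytic basis

Call an analytic function on an interval of levels *derived from the basis* if it is obtained from constants, the $q_k$ and their derivatives in finitely many steps of the following kinds:

- field operations and solution of polynomial equations;
- composition with $\exp$, or with a primitive of an algebraic function, such as $\log$.

A function $F$ is *holonomic* if it satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. Let $\mathfrak g_F$ be the Lie algebra of the differential Galois group of such an equation of least order.

**Theorem 2 (Galois obstruction).** Let $1,q_1,\dots,q_K$ be analytic and linearly independent on $(0,1)$, and let $X,Y$ be dependent. Suppose that a nonconstant function $e$ and the composition $F(e)$ are both derived from the basis, where $F$ is holonomic and

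$$[\mathfrak g_F,[\mathfrak g_F,\mathfrak g_F]]\neq0.\tag{3}$$

Then the law is not reversible.

*Proof sketch.* Each of the four families of curves carries infinitesimal Galois symmetries. These can be prescribed independently on any two families. Extend three symmetries of the noise so that they act trivially on functions of $x$, of $y$, and of $v$, respectively. Their iterated commutator acts trivially on all three. It fixes the reverse model, hence $p$, and therefore acts on the basis only by shifting $u$. Such a shift cannot change $F$. See Appendices A.4 and A.5. ∎

**Remark 2.** The normal distribution function $\Phi$ satisfies (3). Its equation has the solutions $1$ and $\Phi$, and $e,\Phi'(e),\Phi(e)$ are algebraically independent by Liouville's theorem. The Galois group is thus the full affine group of the line. The Bessel function $K_1$ also satisfies (3), since its Galois algebra is $\mathfrak{sl}_2$ (Kolchin, 1968). The entries of the table follow:

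- If $q_1=\Phi^{-1}$ and $q_2$ is one of the listed quantile functions, then $\Phi(q_1)=u$ is derived from $q_2$.
- If $K=1$ and $e=q_1$, the noise density $f(e)=1/q_1'$ is derived from the basis. Each listed density is an elementary multiple of $\Phi$ or $K_1$ evaluated at a nonconstant algebraic function of $e$.

**Remark 3.** Changing shape is not sufficient by itself. For Gaussian $X$ and $\varepsilon$, the model $Y=X+\varepsilon+\exp(X+\varepsilon)$ has a Gaussian–log-normal basis and is reversible.

### 4.4 $K=1$, closed-form noise

A function is *Liouvillian* if it is built from rational functions by algebraic operations, integrations and exponentials. We call an analytic function *closed-form* if it is Liouvillian or holonomic.

**Theorem 3 (Reversal forces an algebraic score).** Let $Y=a(X)+b(X)\varepsilon$, with $1,a,b$ linearly independent on every interval. Suppose that, on some interval, the density $f$ of $\varepsilon$ is positive and closed-form, and $f'/f$ is not algebraic. Then the law is not reversible.

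*Proof sketch.* The density generates a transcendental exponential or primitive. Reversibility ties this function to the other three families of curves, which forces an additive identity

$$\phi_x(x)+\phi_u(u)+\phi_y(y)+\phi_v(v)=0.$$

This identity determines the reverse quantile curves without reference to $L$. Bayes' rule then makes $f'/f$ algebraic. See Appendix A.6. ∎

A Gaussian mixture density is entire, so an algebraic score would be rational. The density would then be $P_1\exp(P_2)$ for polynomials $P_1,P_2$. This is impossible for a mixture with two or more distinct components.

**Remark 4.** Neither the score condition nor heteroscedasticity can be dropped. The density proportional to $\exp(xy-x^2-y^2-x^2y^2)$ is fully heteroscedastic with Gaussian noise in both directions (Gelman and Meng, 1991). Constant-scale models with Gumbel noise can be reversible (Zhang and Hyvärinen, 2009).

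**Scope of the assumptions.** Assumption 1 holds for a smooth positive density on a rectangle whenever its integrals in each variable can be differentiated under the integral sign. It also allows kinks. For example, it holds for Laplace noise if $I_X$ is bounded, $p_X,a,b$ are smooth on its closure with $b>0$, and $a$ has finitely many critical points. We do not require $\partial_x\partial_y\log p\ne0$ anywhere. Discontinuous densities and disconnected conditional supports are not covered.

## 5 Causal graphs and causal scores

Conditioning on other variables changes the distribution of a parent, and Theorems 1–3 are unaffected by such changes. The conditioning argument of Peters et al. (2014) therefore applies with no genericity assumption.

Consider a model $X_j=z_j(X_{\mathrm{pa}(j)},U_j)$ on a DAG $\mathcal G$, with independent uniform $U_j$. Each $z_j$ is continuous and of the form (1), with multivariate coefficients. Each variable may be observed through an unknown link. Assume that the joint density and its marginals are positive and continuous on products of intervals. Assume also that every pair satisfies Assumption 1 conditionally on any values of any set of other variables.

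**Corollary 1 (Graphs).** Suppose that for each edge $i\to j$, and some value of the other parents of $j$, the mechanism $(x_i,u)\mapsto z_j$ satisfies Assumption 2 and the hypotheses of Theorem 1, 2 or 3. If continuous LRQS mechanisms of any ranks on a DAG $\mathcal G'$ generate the same law, then $\mathcal G\subseteq\mathcal G'$. Hence $\mathcal G$ is the unique minimal such graph.

*Proof.* Let $i$ be a sink of $\mathcal G'$, and suppose it has a child in $\mathcal G$. Let $j$ be its last child in a topological order of $\mathcal G$. Let $S$ consist of the predecessors of $j$ other than $i$.

Every factor of the $\mathcal G$-factorization that involves $x_i$ involves only $S\cup\{i,j\}$. So the law of $X_i$ given $(X_S,X_j)$ equals its law given all other variables, which is its mechanism in $\mathcal G'$. Thus $(X_i,X_j)$ given $X_S=s$ is reversible for every $s$. For a suitable $s$, this contradicts the applicable theorem.

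Hence $i$ is a sink of both graphs. Its conditional law depends on each of its $\mathcal G$-parents, so these are $\mathcal G'$-parents. Delete $i$ and use induction. ∎

The reverse population score of Kamimura and Pham is the infimum of $\mathbb E\int_0^1\{Q^\leftarrow(Y,v)-\tilde g(\tilde z(Y,v))\}^2dv$ over links $\tilde g$ and surfaces $\tilde z$ with $L$ components.

**Corollary 2 (Scores).** Fix $L$ and $C\ge1$, and restrict $\tilde g$ to maps of $\mathbb R$ with difference quotients in $[1/C,C]$. Under the hypotheses of any of Theorems 1–3, the reverse score is strictly positive.

*Proof.* Otherwise $\tilde g_n(\tilde z_n)\to Q^\leftarrow$ almost everywhere along a sequence. Shift the intercepts so that $\tilde g_n(0)=0$. Along a subsequence, $\tilde g_n^{-1}$ converges locally uniformly to a bi-Lipschitz $\tilde h$, and $\tilde z_n\to\tilde h(Q^\leftarrow)$ almost everywhere. The minors of order $L+2$ of this continuous limit vanish almost everywhere, hence everywhere. The law is then reversible. ∎

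## 6 Limitations and conclusions

**Limitations.** Our conditions are sufficient, and we do not characterize all identifying bases. Algebraic scores and constant-scale Gaussian mixtures remain undecided in general. The results concern population laws without confounding or selection. Corollary 2 gives no margin that is uniform in $L$ or $C$.

**Conclusion.** For many familiar noises, the causal direction of an LRQS model is identifiable with no exceptional cause distribution and no bound on the reverse rank. As in linear models, a property of the noise decides the direction and, with it, the graph.

## Appendix A Theoretical details

### A.1 Proof of Proposition 1

**A crossing point exists.** Put $c(x)=z(x,u_0)$ and

$$\kappa(x)=c'(x)\,Q^\leftarrow_y\big(c(x),v(x,c(x))\big).$$

The derivative of $v$ along the graph of $c$ is $v_x(1-\kappa)$. We claim that $c'\ne0$ and $\kappa\ne1$ at some point.

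Otherwise the continuous function $\kappa$ takes only the values $0$ and $1$. Since $c$ is nonconstant, $\kappa\equiv1$. Then $v$ equals a constant $v_0$ on the graph, and $Q^\leftarrow(c(x),v_0)=x$. So $c$ is strictly monotone and its image is open. The image is also closed in $I_Y$, by continuity of $Q^\leftarrow(\cdot,v_0)$. Thus $c:I_X\to I_Y$ is a bijection with inverse $Q^\leftarrow(\cdot,v_0)$.

The event $E=\{Y<c(X)\}$ therefore has constant conditional probability given $X$, and also given $Y$. Hence

$$\mathbb E\big[(1_E-u_0)\{\arctan c(X)-\arctan Y\}\big]=0.$$

The integrand is almost surely positive, a contradiction. This proves the claim, and gives an arc $\Gamma$ on which each of $x,y,v$ is a coordinate.

**Case 1: $v_y$ vanishes identically near a point of $\Gamma$.** There $v$ is a function of $x$, which we take as the new coordinate $x$. Bayes' rule becomes $A(x)u_y=p_Y(y)$. Now replace $v$ by $x-\gamma y$, where $\gamma\ne0$ is chosen so that this function is a coordinate on $\Gamma$ near the point. Then (2) holds with $\tilde z(y,v)=\gamma y+v$, and a subarc lies in $O^*$.

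**Case 2: $\Gamma$ lies in the closure of $\{v_y\ne0\}$.** Choose a point near which $v$ is smooth and $v_y\ne0$, with $x$-coordinate interior to the $x$-range of $\Gamma$. On a small rectangle, write

$$\tilde h(Q^\leftarrow(y,v))=\sum_l\beta_l(y)\psi_l(v),$$

with both families linearly independent, and hence continuous. Take test functions $\chi_l$ dual to the $\psi_l$. Then

$$\beta_l(y)=\int\tilde h(x)\,\chi_l(v(x,y))\,v_x(x,y)\,dx$$

is smooth. Since $Q^\leftarrow_y\neq0$, the same argument with $y$ and $v$ exchanged shows that the $\psi_l$ are smooth. So $\tilde h$ is smooth on an interval, and $\tilde h'>0$ on a smaller one. Restrict to the vertical strip over this interval and take $\tilde h(x)$ as the new coordinate. This gives (2). ∎

### A.2 Proof of Proposition 2

**Lemma 1.** Let $t_1,\dots,t_4$ be smooth functions with pairwise independent gradients on an open subset of $\mathbb R^2$. Let $c_{ij}$, $1\le j\le m_i$, be smooth, and put $m=\sum m_i$. Let $M_i$ be the space of $n$-jets, at a given point, of the functions $\sum_jc_{ij}\phi_j(t_i)$ with $\phi_j$ smooth. At all points of a dense open set, and for all $n$,

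$$\dim\big[(M_1+M_2)\cap(M_3+M_4)\big]\le\binom m2.$$

*Proof.* Complete $t_i$ to coordinates $(t_i,\tau_i)$, and put $\partial_i=\partial/\partial\tau_i$ and $c_i=(c_{ij})_j$. Let $r\le m_i$ be the largest number for which $c_i,\partial_ic_i,\dots,\partial_i^{r-1}c_i$ are independent. It is lower semicontinuous, so it is locally constant on a dense open set. There $\partial_i^rc_i=\sum_{j<r}s_j\partial_i^jc_i$ with smooth $s_j$.

Each function $\sum_jc_{ij}\phi_j(t_i)$ satisfies the same equation. Its lowest-order Taylor term is therefore killed by $\bar\partial_i^{\,m_i}$, where $\bar\partial_i$ is $\partial_i$ with coefficients frozen at the point. Let $P_i^d$ be the space of binary forms of degree $d$ killed by this operator. Its dimension is at most $m_i$.

Identify the dual of the forms of degree $d$ with the homogeneous constant-coefficient operators of order $d$. The annihilator of $P_i^d$ consists of the multiples of $\bar\partial_i^{\,m_i}$. The $\bar\partial_i$ are pairwise independent, so the annihilator of $\sum_iP_i^d$ has dimension $(d+1-m)_+$. Hence the kernel of the summation map on $\bigoplus_iP_i^d$ has dimension at most $(m-d-1)_+$.

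Filter the quadruples in $\prod M_i$ with sum zero by order of vanishing. Their space has dimension at most $\sum_{d\ge0}(m-d-1)_+=\binom m2$, and it maps onto the stated intersection. ∎

Now work in $O^*$ where $u,v$ are smooth. There $A,B,z,\tilde z$ are smooth, and locally the factors of $z,\tilde z$ can be chosen smooth. Put $n_0=\binom{3K+3L+4}2$ and $n=n_0+1$.

**The jets of $p$ lie in a small semialgebraic set.** At a given point, translate $x,y,u,v$ to zero and normalize $a(0)=q_k(0)=0$. The $n$-jet of $p$ is a rational function $J(\alpha)$ of the vector $\alpha$ of $(n+1)$-jets of $A,a,b_k,q_k$. Likewise, it is a rational function $\tilde J(\tilde\alpha)$ of the reverse jets.

A variation of the forward functions changes $u$, at fixed $(x,y)$, by $-\dot z/z_u$. Hence

$$\dot p=p\Big\{\frac{\dot A}{A}-\partial_u\Big(\frac{\dot z}{z_u}\Big)\Big\},\qquad \dot z=\dot a+\sum_k(\dot b_kq_k+b_k\dot q_k).$$

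This is a combination, with fixed smooth coefficients, of $K+2$ functions of $x$ and the $2K$ functions $\dot q_k,\dot q_k'$ of $u$. The reverse variation has the same form. By Lemma 1, at all points of a dense open set,

$$J(\alpha)=\tilde J(\tilde\alpha),\qquad\dim\big(\operatorname{im}dJ_\alpha\cap\operatorname{im}d\tilde J_{\tilde\alpha}\big)\le n_0.\tag{4}$$

The set of all pairs $(\alpha,\tilde\alpha)$ satisfying (4) is semialgebraic. On each smooth stratum, the differential of $J$ takes values in the intersection in (4). So the image $\mathcal P$ of this set under $J$ has dimension at most $n_0$.

**A closed differential system.** Order the jet coordinates by order of differentiation. Partition $\mathcal P$ into finitely many cylindrical Nash cells; here "Nash" means analytic and semialgebraic (Bochnak et al., 1998). Each cell has at most $n_0$ free coordinates, which range over an open set. Every other coordinate is a Nash function of the preceding free ones. Cells are locally closed, so near each point of a dense open set the jet of $p$ stays in one cell.

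Some order $r\in\{1,\dots,n_0+1\}$ contains no free coordinate of this cell. Let $\eta$ be the vector of free derivatives of $p$ of order below $r$. Then

$$p=R_0(\eta),\qquad\partial_x\eta=R_1(\eta),\qquad\partial_y\eta=R_2(\eta)$$

with Nash maps $R_i$. Thus $\eta$ is a composition of two analytic flows, and $p$ is analytic. Every derivative of $p$ is a Nash function of $\eta$, so any $n_0+1$ of them are algebraically dependent. ∎

### A.3 Proof of Theorem 1

Suppose the law is reversible, and take the patch and arc of Proposition 1. Let $O^{\mathrm{an}}$ be the open set where $p$ is analytic. By Proposition 2, its closure contains $\Gamma$.

It suffices to show that $O^{\mathrm{an}}$ meets $\Gamma$. Indeed, $u_y=p/A$ then shows that $z(x,\cdot)$ is analytic at $u_0$ for an interval of values of $x$. By Assumption 2, so is every $q_k$, a contradiction.

**A uniform radius.** The functions $\tilde z(y,\cdot)$ span a finite-dimensional space. Among the open subintervals of $v(\Gamma)$, choose one, $\mathcal V$, that maximizes the dimension of the subspace $W$ of functions analytic on $\mathcal V$. By maximality, a member of the space that is analytic at one point of $\mathcal V$ belongs to $W$. If $(x,y)\in O^{\mathrm{an}}$ and $v(x,y)\in\mathcal V$, then $v_x=p/B$ shows that $\tilde z(y,\cdot)\in W$.

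Fix $(x_1,y_1)\in\Gamma$ with $v(x_1,y_1)\in\mathcal V$. Since $W$ is closed, $\tilde z(y_1,\cdot)\in W$. Apply the holomorphic inverse function theorem with parameters in $W$. It gives $R>0$ with the following property. For all $y$ near $y_1$ with $\tilde z(y,\cdot)\in W$, the function $p(\cdot,y)=B(y)v_x(\cdot,y)$ extends holomorphically to $|x-x_1|<2R$, with a uniform bound.

**Propagation.** Take $(x_2,y_2)\in O^{\mathrm{an}}$ close to $(x_1,y_1)$, and expand

$$p(x,y)=\sum_nc_n(y)(x-x_2)^n.$$

On a small complex disc around $y_2$, the $c_n$ are holomorphic and $|c_n|\le Cr^{-n}$ for some $r>0$. On the real diameter of this disc, the uniform radius gives $|c_n|\le CR^{-n}$. Apply the two-constants theorem in each half-disc. For every $R'<R$, it gives $|c_n|\le CR'^{-n}$ on a smaller disc that does not depend on $n$.

Hence $O^{\mathrm{an}}$ contains the segment $\{(x,y_2):|x-x_2|<R\}$. Since $y$ is a coordinate on $\Gamma$, this segment meets $\Gamma$ when $(x_2,y_2)$ is close enough to $(x_1,y_1)$. ∎

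### A.4 Algebraic setting for Theorems 2 and 3

Assume the hypotheses of one of these theorems, and suppose that the law is reversible. The relevant interval of levels contains a level with a nonconstant quantile curve. In Theorem 2 this follows from analyticity and dependence, and in Theorem 3 every level qualifies.

Take the corresponding patch. Choose a point of $O^*$, with level in that interval, where $u,v$ are smooth and Proposition 2 applies. The functions $a,b_k$ are smooth there, being linear combinations of slices of $z$. Smooth functions that are independent on every interval have nonzero Wronskian on a dense open set. So we may assume that the Wronskian of the $b_k$ is nonzero at the point, and in Theorem 3 also that of $a',b'$. We also avoid the singular points of the finitely many functions of $u$ and differential equations used below.

Replace all functions by their Taylor series at the point. These lie in the fraction field of the complex formal power series in two variables, a differential field with constants $\mathbb C$. By iterating Picard–Vessiot extensions, embed it in a differential field $\mathbb F$ with the same constants, in which every integrable linear system has a fundamental matrix (van der Put and Singer, 2003, Appendix D).

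**Four subfields.** Put $\mathcal D=\mathbb F\partial_x+\mathbb F\partial_y$. For $t\in\{x,y,u,v\}$, let $k_t\subset\mathbb F$ be the kernel of a nonzero element of $\mathcal D$ that kills $t$. This is the field of functions of $t$. It carries the derivation $\phi\mapsto\phi'=d\phi/dt$.

Distinct fields $k_t,k_s$ are linearly disjoint over $\mathbb C$. Indeed, elements of $k_t$ that are dependent over $k_s$ have vanishing Wronskian, so they are dependent over $\mathbb C$.

**Differentials.** From now on, $d$ denotes the Kähler differential of $\mathbb F$ over $\mathbb C$. Elements are algebraically independent exactly when their differentials are $\mathbb F$-linearly independent. Let $N$ be the space of 1-forms that vanish on $\mathcal D$. The Lie derivative $\nabla_D\omega=\iota_Dd\omega$, $D\in\mathcal D$, is a flat connection on $N$. Call a subspace *stable* if $\nabla$ preserves it.

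Let $\Omega_t$ be the $\mathbb F$-span of $dk_t$, and put $N_t=N\cap\Omega_t$. The space $N_t$ is spanned by the forms $d\phi-\phi'dt$ with $\phi\in k_t$. It is stable, because

$$\nabla_D(d\phi-\phi'dt)=(Dt)(d\phi'-\phi''dt).\tag{5}$$

For $s\neq t$, linear disjointness gives $\Omega_t\cap\Omega_s=0$. Since $dt,ds$ are independent on $\mathcal D$, we also have $N\cap(\Omega_t+\Omega_s)=N_t\oplus N_s$.

Let $\mathcal H=\ker\nabla$ be the complex vector space of *horizontal* forms, and put $\mathcal H_t=\mathcal H\cap N_t$. A form $\omega\in N$ is horizontal exactly when $d\omega\in\Lambda^2N$. Horizontal forms that are independent over $\mathbb C$ are independent over $\mathbb F$, as one sees by differentiating a shortest relation. By the choice of $\mathbb F$, each finite-dimensional stable subspace has a horizontal basis.

**Lemma 2.** Each $\omega\in\mathcal H_t$ is defined over $k_t$, and $d\omega\in\Lambda^2_{\mathbb C}\mathcal H_t$.

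*Proof.* Write $\omega=\sum c_j(d\phi_j-\phi_j'dt)$ with independent forms, and take $D\ne0$ with $Dt=0$. By (5), $Dc_j=0$, so $c_j\in k_t$. Thus $d\omega\in\Lambda^2\Omega_t\cap\Lambda^2N=\Lambda^2N_t$.

Write $d\omega=\sum\alpha_i\wedge\beta_i$, where the $\alpha_i,\beta_i\in N_t$ are independent with span $S$. Lie derivatives commute with $d$, so

$$\sum(\nabla_D\alpha_i\wedge\beta_i+\alpha_i\wedge\nabla_D\beta_i)=0\qquad(D\in\mathcal D).$$

This forces $\nabla_D\alpha_i,\nabla_D\beta_i\in S$. Hence $S$ has a horizontal basis, and the coefficients of $d\omega$ in that basis are constant. ∎

Define a bracket on the complex duals of $\sum_t\mathcal H_t$ and of each $\mathcal H_t$ by

$$[\lambda,\mu](\omega)=-d\omega(\lambda,\mu).$$

Brackets kill closed forms. Each $\lambda\in\mathcal H_t^*$ extends to an $\mathbb F$-linear map on $\mathbb F\mathcal H_t$ that satisfies $\lambda(\nabla_D\omega)=D\lambda(\omega)$.

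**Lemma 3.** Let $\omega\in\mathcal H_t\cap(S_1+\dots+S_r)$, where each $S_i$ is a sum of some of the spaces $\mathcal H_s$, and $S_i\cap\mathcal H_t=0$. Then every iterated bracket $[\lambda_1,[\lambda_2,\dots,\lambda_r]]$ of elements of $\mathcal H_t^*$ kills $\omega$. If $r=2$, then $\omega$ is closed.

*Proof.* Extend $\lambda_i$ so that it vanishes on $S_i$. By Lemma 2, $dS_i\subset\Lambda^2S_i$, so a bracket vanishes on $S_i$ whenever one of its entries does. The iterated bracket therefore vanishes on every $S_i$. Its restriction to $\mathcal H_t$ does not depend on the extensions. ∎

**The two representations of $p$.** Put $\delta\phi=d\phi-\phi_xdx-\phi_ydy$. Let $N_p$ be the span of the forms $\delta\phi$, where $\phi$ runs through $p$ and its partial derivatives. This space is stable, and it is finite-dimensional by Proposition 2.

By (2), $x$, $y$ and all these $\phi$ lie in both composita $k_xk_u$ and $k_yk_v$. Hence

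$$N_p\subset(N_x\oplus N_u)\cap(N_y\oplus N_v).$$

Let $\mathcal A$ be the projection of $N_p$ to $N_u$. The components of a horizontal form in these direct sums are horizontal. So $\mathcal A$ is finite-dimensional and stable, and

$$\mathcal A\text{ is spanned by elements of }\mathcal H_u\cap(\mathcal H_x+\mathcal H_y+\mathcal H_v).\tag{6}$$

**Lemma 4.** Let $F$ be holonomic and let $e$ be a nonconstant analytic function of $u$. Then $\omega_F=dF(e)-F'(e)de$ lies in $\mathbb F\mathcal H_u$. If all iterated brackets of length $r$ kill $\omega_F$, then all iterated brackets of length $r$ in $\mathfrak g_F$ vanish.

*Proof.* Let $Z$ be the Wronskian matrix, evaluated at $e$, of a basis of solutions of the least-order equation, with $F$ first. It satisfies $Z'=MZ$ for a rational matrix $M(e)$, where the derivative is in $e$. Put

$$\Theta=Z^{-1}(dZ-MZ\,de).$$

Since $dM\wedge de=0$, direct differentiation gives $d\Theta=-\Theta\wedge\Theta$. So the entries of $\Theta$ lie in $\mathcal H_u$, and $[\lambda,\mu](\Theta)=[\lambda(\Theta),\mu(\Theta)]$. The form $\omega_F$ is the upper left entry of $Z\Theta$. Hence $\lambda(\omega_F)$ is the image of $F$ under the matrix $\lambda(\Theta)$ acting on the solution space.

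Each $C\in\mathfrak g_F$ gives a derivation of $\mathbb C(e,Z)$ over $\mathbb C(e)$ with $Z\mapsto ZC$ (van der Put and Singer, 2003, Chapter 1). This derivation takes the value $C$ on $\Theta$. So $C=\lambda(\Theta)$ for some $\lambda\in\mathcal H_u^*$.

Thus all brackets of length $r$ in $\mathfrak g_F$ kill $F$. Their common kernel is invariant under the Galois group. The orbit of $F$ spans the solution space because the equation has least order. The brackets therefore vanish. ∎

### A.5 Proof of Theorem 2

Let $\lambda=[\lambda_1,[\lambda_2,\lambda_3]]$ with $\lambda_i\in\mathcal H_u^*$. By (6) and Lemma 3, $\lambda$ kills $\mathcal A$.

**The bracket shifts the basis.** Use the coordinates $(x,u)$, and put

$$\theta_k=dq_k-q_k'du,\qquad\zeta=\sum_kb_k\theta_k,\qquad\sigma=\zeta/z_u.$$

Modulo $\Omega_x+\mathbb Fdu$, we have $dy\equiv\zeta$ and $dz_u\equiv\nabla_u\zeta$. Also $p=A/z_u$ and $p_y/p=-z_{uu}/z_u^2$. So the $N_u$-component of $\delta p/p$ is

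$$-\frac{\nabla_u\zeta}{z_u}+\frac{z_{uu}\zeta}{z_u^2}=-\nabla_u\sigma.$$

Thus $\nabla_u\sigma\in\mathcal A$.

Since $\nabla_x\theta_k=0$ and the Wronskian of the $b_k$ is nonzero, the $\theta_k$ have the same span as the forms $\nabla_x^j\sigma$, $j\ge0$. By flatness, $\nabla_u\nabla_x^j\sigma\in\mathcal A$. So $\mathcal A+\sum\mathbb F\theta_k$ is stable and finite-dimensional, and it lies in $\mathbb F\mathcal H_u$.

Put $r_k=\lambda(\theta_k)$ and $s=\lambda(\sigma)$. Then $r_k\in k_u$. Also $s\in k_x$, because $\lambda(\nabla_u\sigma)=0$. Applying $\lambda$ to $\zeta=z_u\sigma$ gives

$$\sum_kb_kr_k=\sum_k(sb_k)q_k'.$$

The $q_k'$ are independent over $\mathbb C$. By linear disjointness, multiplication by $s$ preserves the complex span of the $b_k$. So $s$ is algebraic over $\mathbb C$, that is, $s\in\mathbb C$. Independence of the $b_k$ now gives $r_k=sq_k'$.

**The bracket shifts all derived functions.** Call $\phi\in k_u$ *shifted* if $d\phi-\phi'du$ lies in $\mathbb F\mathcal H_u$ and $\lambda$ maps it to $s\phi'$. The $q_k$ are shifted, and by (5) so are their derivatives. Both $\phi\mapsto d\phi-\phi'du$ and $\phi\mapsto s\phi'$ are derivations. So shifted elements are closed under field operations and solution of polynomial equations.

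Let $\phi$ be shifted. Let $\psi$ be $\exp\phi$, or a primitive of an algebraic function $\rho$ evaluated at $\phi$. Then $d\psi/\psi-d\phi$, respectively $d\psi-\rho(\phi)d\phi$, is a closed form in $N_u$. It is horizontal and is killed by $\lambda$, so $\psi$ is shifted.

Hence $e$ and $F(e)$ are shifted, which gives $\lambda(\omega_F)=0$. Lemma 4 with $r=3$ contradicts (3). ∎

### A.6 Proof of Theorem 3

We use three standard facts about a smooth complex affine variety $V$.

1. A closed regular 1-form with zero cohomology class is the differential of a regular function (Grothendieck, 1966).
2. The group $H^1(V,\mathbb Q)$ has a functorial mixed Hodge structure of types $(1,0)$, $(0,1)$ and $(1,1)$. The logarithmic 1-forms map isomorphically onto the Hodge subspace $\mathrm{Fil}^1$, and morphisms are strict for this filtration (Deligne, 1971).
3. For each Hodge substructure $S\subset H^1(V,\mathbb Q)$, there is a morphism from $V$ to a semi-abelian variety whose invariant forms pull back onto $\mathrm{Fil}^1S$. The target is a quotient of the quasi-Albanese variety (Iitaka, 1976; Deligne, 1974, §10.1).

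**Lemma 5.** Let $\sum_t\omega_t=0$, where $t$ runs over a subset of $\{x,y,u,v\}$, each $\omega_t\in\mathcal H_t$ is closed, and $\omega_u\ne0$. Let $V_u$ be a smooth affine variety, with coordinate ring in $k_u$, on which $\omega_u$ is regular. Then there are $\phi_t\in k_t$ with $\sum_t\phi_t=0$ and $\phi_u$ nonconstant. Moreover, $d\phi_u$ agrees on $\mathcal D$ with a logarithmic form of $V_u$.

*Proof.* By Lemma 2, there are similar varieties $V_t$ for the other forms. Choose a smooth affine variety $V$ whose coordinate ring lies in $\mathbb F$ and contains those of all the $V_t$. Let $S$ be the projection to $H^1(V_u)$ of the kernel of $\bigoplus_tH^1(V_t)\to H^1(V)$.

The class of $\omega_u$ lies in $S\otimes\mathbb C$. It is nonzero, since a primitive of $\omega_u$ would be killed by $\mathcal D$ and so be constant. Hence $\mathrm{Fil}^1S\ne0$, and the morphism in fact 3 is nonconstant.

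If all forms in $\mathrm{Fil}^1S$ vanished on $\mathcal D$, then $\mathcal D$ would kill every function pulled back by this morphism. This is impossible, because the constants are $\mathbb C$. So some $\eta_u\in\mathrm{Fil}^1S$ is nonzero on $\mathcal D$. By strictness, it is part of a relation $\sum_t\eta_t=0$ among logarithmic forms on the $V_t$.

On $\mathcal D$, each $\eta_t$ equals $c_t\,dt$ with $c_t\in k_t$. Take primitives $\phi_t\in k_t$ of the $c_t$, which exist by the choice of $\mathbb F$, and adjust one constant. ∎

Now put $e=q_1(u)=(y-a)/b$, so that $p=Af(e)/b$. From here on, primes on elements of $k_u$ denote derivatives in $e$.

Since $\delta e\in N_x$, the $N_u$-component of $\delta p/p$ is $(df-f'de)/f$. By (5),

$$d\phi-\phi'de\in\mathcal A\quad\text{for every }\phi\text{ algebraic over }k_f:=\mathbb C(e,f,f',\dots).\tag{7}$$

**Step 1: there is no three-term relation.** Suppose that $\phi_x+\phi_u+\phi_y$ is constant, with $\phi_t\in k_t$. Applying $\partial_x\partial_y$, in the coordinates $(x,y)$, gives

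$$a'\phi_u''+b'(e\phi_u''+\phi_u')=0.$$

The elements $a',b'$ are independent over $\mathbb C$, hence over $k_u$. So $\phi_u$ is constant.

It follows that the sum $\mathcal H_x+\mathcal H_u+\mathcal H_y$ is direct. In a nontrivial relation, all three terms would be nonzero. They would be closed by Lemma 3, and Lemma 5 would give a nonconstant $\phi_u$.

Next, consider a relation $\omega_x+\omega_u+\omega_y+\omega_v=0$ with $\omega_t\in\mathcal H_t$. For $t\in\{x,u,y\}$, apply Lemma 3 with $S_1$ the sum of the other two of these three spaces and $S_2=\mathcal H_v$. It shows that $\omega_t$ is closed. Hence all four terms are closed. By (6), every bracket kills $\mathcal A$.

**Step 2: the density generates an exponential or a primitive.** The density $f$ is transcendental because its score is. We claim that $k_f$ contains a transcendental holonomic function $F$. If $f$ is holonomic, take $F=f$.

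If $f$ is Liouvillian, we use a theorem of Srinivasan (2017). It states that any differential field $k'\ne k$ between $k$ and a Liouvillian extension of $k$ contains an element outside $k$ that satisfies a homogeneous linear differential equation over $k$. Take $k'=k_f$, and let $k$ be the algebraic closure of $\mathbb C(e)$ in $k_f$. Solutions of linear equations with algebraic coefficients are holonomic, so the claim follows.

By (7), $\omega_F\in\mathcal A$. Step 1 and Lemma 4 with $r=2$ show that $\mathfrak g_F$ is abelian. Let $k_0$ be the algebraic closure of $\mathbb C(e)$ in the Picard–Vessiot field of $F$. By the Galois correspondence, $k_0(F,F',\dots)$ is a Picard–Vessiot extension of $k_0$ whose group is connected, commutative and nontrivial. This group has a quotient $\mathbb G_m$ or $\mathbb G_a$. So the extension contains a transcendental element $E$ with $E'/E\in k_0$ or $E'\in k_0$.

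**Step 3: a four-term relation.** In the two cases, put

$$\omega_u=dE/E-(E'/E)\,de\qquad\text{or}\qquad\omega_u=dE-E'de.$$

This form is closed and nonzero, and it lies in $\mathcal A$ by (7). By (6) and Step 1, it is part of a relation among four closed horizontal forms.

The form $\omega_u$ is regular on $\mathcal C\times\mathbb G_m$, respectively $\mathcal C\times\mathbb A^1$, where $\mathcal C$ is a suitable affine curve with function field $k_0$. Each logarithmic form on this product is a form on $\mathcal C$, plus a constant multiple of $dE/E$ in the first case. Lemma 5 therefore gives

$$w:=\phi_x+\phi_u+\phi_y\in k_v,\qquad0\ne\phi_u'\in k_0.$$

By Step 1, $w$ is nonconstant.

**Step 4: the score is algebraic.** Let $\mathbb K$ be the algebraic closure of $k_xk_y$ in $\mathbb F$. It is a differential field that contains $e$ and $k_0$, hence also $w_x$ and $w_y$. The derivation $D=w_x\partial_y-w_y\partial_x$ preserves $\mathbb K$ and kills $k_v$. It satisfies $De\ne0$, because the gradients of $u$ and $v$ are independent.

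Bayes' rule in (2) reads

$$f(e)=\rho\,\frac{v_x}{w_x},\qquad\rho=\frac{Bbw_x}{A}\in\mathbb K,$$

and $v_x/w_x\in k_v$. Applying $D$ shows that the score $s=f'/f$ equals $D\rho/(\rho\,De)$, which lies in $\mathbb K$. Together with (7), this gives

$$ds-s'de\in\mathcal A\cap(N_x\oplus N_y).$$

This intersection is stable and finite-dimensional. It is therefore spanned by elements of $\mathcal H_u\cap(\mathcal H_x+\mathcal H_y)$, which is zero by Step 1. Hence $ds=s'de$, so $s$ is algebraic over $\mathbb C(e)$. This contradicts the hypothesis. ∎
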